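\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Exact Rates and Optimal Acceleration of the DC Algorithm for Nonconvexly Regularized Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost function of a nonconvexly regularized convex (NRC) model is convex, although it is given as the difference of a convex function and an $L$-smooth convex function. Zhang and Yamada proved that the limit points of the difference-of-convex algorithm (DCA) are global minimizers of such a model, and the general theory of the DCA gives an $O(1/N)$ error after $N$ steps. This paper determines the exact worst case of the DCA, and the exact worst case of the best method that can be built on its subproblem.

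Let $R$ be the initial distance to a solution. The worst-case error of the DCA is $\frac{\omega_N}{1+\omega_N}\frac{LR^2}{2N}$, where $\omega_N=1+\frac13+\dots+\frac1{2N-1}$. An accelerated DCA, which solves the same subproblems and needs neither strong convexity nor a proximal term, has error at most $LR^2/(4\theta_N^2)\le LR^2/(N+1)^2$, where $\theta_N$ is Nesterov's sequence. No deterministic or randomized method has a smaller dimension-free guarantee. With an arbitrarily small proximal term, all subproblems may be solved inexactly by finite inner loops, the guarantee is kept up to a factor arbitrarily close to one, and the whole sequence converges to a global minimizer.
\end{abstract}

\begin{IEEEkeywords}
nonconvexly regularized convex models, DC programming, acceleration, worst-case analysis, inexact algorithms
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{onconvex} penalties reduce the bias of sparse estimation, at the risk of creating spurious local minima. Convexity-preserving regularizers \cite{selesnick,abe,ssr} avoid this risk by using no more concavity than the data fidelity term can absorb. Zhang and Yamada \cite{zy} brought these constructions together in the nonconvexly regularized convex (NRC) model
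\begin{equation}\label{eq:nrc}
\underset{x\in\R^n}{\text{minimize}}\;\; J(x)\coloneqq F_1(x)-(F_2\Box\Phi)(\Xi x).
\end{equation}
Here $F_1,F_2$ are proper, lower semicontinuous and convex, $\Phi$ is a convex smoothing function with Lipschitz gradient, $\Box$ denotes infimal convolution, and $\Xi$ is a matrix. The model accommodates nonquadratic data terms, convex constraints and several regularizers at once.

They solve (\ref{eq:nrc}) by the difference-of-convex algorithm (DCA) \cite{pham}, and their convergence theorem \cite[Thm.~2]{zy} has three hypotheses:
\begin{enumerate}
\item[(Z1)] $F_2\Box\Phi$ is finite, and the infimum defining it is attained;
\item[(Z2)] $F_1-\Phi(\Xi\,\cdot-z)$ is convex for every $z\in\dom F_2$, which implies that $J$ is convex \cite[Thm.~1]{zy};
\item[(Z3)] $\argmin J$ is nonempty and bounded.
\end{enumerate}
It concludes that the cost decreases to its minimum, that the iterates are bounded, and that their limit points are minimizers. Even in combination with the other results on the DCA reviewed in Section~\ref{sec:related}, three issues remain:
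\begin{enumerate}
\item The available guarantee is $O(1/N)$ after $N$ iterations. Every iteration solves full convex programs, so it matters whether fewer would do.
\item The iterates need not converge, even if every subproblem has a unique solution (Example~\ref{ex:osc}).
\item The subproblems are assumed to be solved exactly. A convergence proof with practical inner stopping rules is left open in \cite[Sec.~V-D]{zy}.
\end{enumerate}

This paper addresses all three. In every upper bound, (Z2) is weakened to convexity of $J$, and the solution set may be unbounded. The contributions are as follows.
\begin{enumerate}
\item We find the exact worst-case error of the unmodified DCA for every $N$ (Theorem~\ref{thm:dca}).
\item We give an accelerated DCA with the same subproblems and error at most $LR^2/(N+1)^2$ (Theorem~\ref{thm:acc}). Its guarantee is optimal, constant included, among all randomized methods that solve the main subproblem $N$ times (Theorem~\ref{thm:lower}).
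\item We give an inexact version with finite inner loops that keeps the accelerated rate and whose whole sequence converges to a minimizer (Theorem~\ref{thm:inexact}). It does not need the attainment in (Z1).
\end{enumerate}
The instances that prove sharpness satisfy (Z1)--(Z3). Thus the rates are exact for the class studied in \cite{zy} as well.

Section~\ref{sec:prelim} fixes the setting and reviews earlier work. Sections~\ref{sec:dca}, \ref{sec:acc} and \ref{sec:inexact} treat the original, accelerated and inexact algorithms. Section~\ref{sec:app} specializes the results to sparse recovery, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Mathematical Preliminaries}\label{sec:setting}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\iota_C$ for the indicator function of $C$, and $\Gamma_0(\R^n)$ for the proper lower semicontinuous convex functions on $\R^n$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. The Bregman divergence of a differentiable convex function $H$ is
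\[
D_H(a,b)\coloneqq H(a)-H(b)-\ip{\nabla H(b)}{a-b}.
\]
We write $e\in\partial_\eta Q(z)$ if $z\in\dom Q$ and $Q(z')\ge Q(z)+\ip{e}{z'-z}-\eta$ for all $z'$. Nesterov's sequence is
\[
\theta_0\coloneqq0,\qquad \theta_k\coloneqq\tfrac12\Big(1+\sqrt{1+4\theta_{k-1}^2}\Big)\quad(k\ge1).
\]
It satisfies $\theta_1=1$, $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $\frac12\le\theta_k-\theta_{k-1}\le1$. Hence $(k+1)/2\le\theta_k\le k$ for $k\ge1$.

Only the following structure of (\ref{eq:nrc}) will be used.

\begin{assumption}\label{ass}
$J=F_1-H\circ K$, where $F_1\in\Gamma_0(\R^n)$, $K\in\R^{m\times n}$, and $H:\R^m\to\R$ is convex and $L$-smooth with $L>0$. The function $J$ is convex.
\end{assumption}

Since $H$ is continuous, $J\in\Gamma_0(\R^n)$. We put $\alpha\coloneqq\inf J$.

To bring (\ref{eq:nrc}) into this form, write $\Phi=\phi\circ B$ with $\phi$ convex and $L$-smooth. The choice $B=I$ is always possible. Then $(F_2\Box\Phi)(\Xi x)=H(Kx)$ with $K\coloneqq B\Xi$ and
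\begin{equation}\label{eq:H}
H(w)\coloneqq\inf_z Q_w(z),\qquad Q_w(z)\coloneqq F_2(z)+\phi(w-Bz).
\end{equation}
The smoothness assertion below is standard \cite{bt12}. We include the proof because the accompanying estimate is needed later.

\begin{lemma}\label{lem:grad}
Suppose that $H$ in (\ref{eq:H}) is finite at some point. Then $H$ is finite everywhere, convex and $L$-smooth, and for all $w$ and all $z\in\dom F_2$,
\begin{equation}\label{eq:graderr}
\norm{\nabla\phi(w-Bz)-\nabla H(w)}^2\le 2L\big(Q_w(z)-H(w)\big).
\end{equation}
\end{lemma}
\begin{proof}
As a marginal of a convex function, $H$ is convex. It never equals $+\infty$ and is finite somewhere, so it is finite everywhere. Take $p^*\in\partial H(w)$, and put $p=\nabla\phi(w-Bz)$ and $\tau=Q_w(z)-H(w)$. For every $d$,
\[
\ip{p^*}{d}\le H(w+d)-H(w)\le\tau+\ip{p}{d}+\tfrac L2\norm{d}^2 .
\]
Choosing $d=(p^*-p)/L$ gives $\norm{p^*-p}^2\le2L\tau$. Along a minimizing sequence of $Q_w$ we therefore have $p\to p^*$. So $\partial H(w)$ is a singleton and $D_H(w+d,w)\le\frac L2\norm d^2$. Fact~\ref{fact:smooth} in Appendix~\ref{app:facts} finishes the proof.
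\end{proof}

Thus (Z1) and (Z2) imply Assumption~\ref{ass}, and $\nabla H(w)$ is obtained by minimizing $Q_w$.

\begin{remark}[Freedom in the representation]\label{rem:rep}
The triple $(H,K,L)$ may be replaced by $(H\circ K,I,L\norm K^2)$, so one may always take $K=I$ (we ignore the trivial case $K=0$). Keeping $K$ can give much better constants; see Section~\ref{sec:app}.

Conversely, let $J\in\Gamma_0(\R^n)$, and let $H$ be convex and $L$-smooth on $\R^n$. Setting
\[
F_1=J+H,\qquad F_2=\iota_{\{0\}},\qquad \Phi=H,\qquad \Xi=I
\]
gives an instance of (\ref{eq:nrc}) that satisfies (Z1) and (Z2). All our counterexamples are built in this way.
\end{remark}

\subsection{Related Works}\label{sec:related}
\subsubsection{Rates of the DCA}
For convex $J$, the DCA is a Bregman proximal point method whose kernel is the subtrahend. This gives the bound $D_H(Kx^*,Kx_0)/N\le LR^2/(2N)$, where $R=\norm{K(x_0-x^*)}$; see Chen and Teboulle \cite{ct}, and Faust, Fawzi and Saunderson \cite{ffs}. The bound is tight in terms of the Bregman divergence \cite{yoon}. For the kernel $\frac L2\norm{\cdot}^2$, the tight bound is $LR^2/(4N)$ \cite{thg}. Sharp bounds on stationarity measures for nonconvex $J$ are given in \cite{adz}. We have not found the exact constant for general $L$-smooth kernels in the literature.

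\subsubsection{Acceleration}
Bregman first-order methods cannot be accelerated under relative smoothness alone \cite{dragomir}. Boosted and extrapolated DC algorithms \cite{afv,wcp} are designed for nonconvex problems, and their rates rely on {\L}ojasiewicz inequalities. Mairal's accelerated majorization--minimization \cite{mairal} has a $k^{-2}$ rate, but it requires surrogates that are at least $L$-strongly convex. In the sparse recovery models of \cite{zy} the DC surrogates are not strongly convex. If $\Phi$ is quadratic and (Z2) holds, the DC step is a forward--backward step in a possibly degenerate metric, and acceleration can be expected from \cite{fista}. Assumption~\ref{ass} provides no such splitting.

Our accelerated scheme uses the update and potential function of G\"uler \cite{guler} and of Monteiro and Svaiter \cite{ms}. What is new is that the unregularized DC step can drive this update at no loss in the constant. Jang, Das Gupta and Ryu \cite{jdr} proved the exact optimality of G\"uler's method for the Euclidean proximal oracle. Our lower bound has the same constant. We prove it directly, and for randomized methods, using a Nemirovski-type maximum of affine functions and the random frame technique of \cite{ws}.

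\subsubsection{Inexact Computation and Convergence of Iterates}
Inexact DC algorithms with verifiable inner stopping rules appear in \cite{zy2,yht}. They concern critical points of nonconvex problems and do not give an accelerated rate. Convergence of the iterates of Nesterov's method with critical parameters was proved by Jang and Ryu \cite{jr} and by Bo\c t, Fadili and Nguyen \cite{bfn}, and Salzo \cite{salzo} extended it to inexact FISTA. The last step of our proof of Theorem~\ref{thm:inexact} is their comparison of the energies of two minimizers.

Finally, structured subclasses of (\ref{eq:nrc}) can be solved by splitting methods without inner loops \cite{abe,yata,heng}. Their iterations are cheaper than DC steps, and our counts of subproblems do not compare running times with them.

\section{The Exact Rate of the DC Algorithm}\label{sec:dca}
\subsection{The DC Step}
For $y\in\R^m$, define
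\begin{equation}\label{eq:T}
T(y)\coloneqq\argmin_{x\in\R^n}\;F_1(x)-\ip{\nabla H(y)}{Kx}.
\end{equation}
In this notation, the method of \cite{zy} is Algorithm~\ref{alg:dca}.

\begin{algorithm}
\textbf{Initialization:} $x_0\in\R^n$. For $k=1,2,\dots$:\\
\textbf{Step 1:}\quad compute $\nabla H(Kx_{k-1})$.\\
\textbf{Step 2:}\quad choose $x_k\in T(Kx_{k-1})$.
\caption{The DCA for the NRC model \cite{zy}}\label{alg:dca}
\end{algorithm}

\begin{lemma}\label{lem:step}
Suppose that Assumption~\ref{ass} holds. Let $x^+\in T(y)$ and $s\coloneqq\nabla H(y)-\nabla H(Kx^+)$. Then
\begin{align}
J(x)&\ge J(x^+)+\ip{s}{Kx-Kx^+}\quad\text{for all }x\in\R^n,\label{eq:sub}\\
\ip{s}{y-Kx^+}&\ge\norm s^2/L.\label{eq:coco}
\end{align}
If (Z3) holds, then $T(y)\ne\emptyset$ for every $y$.
\end{lemma}
\begin{proof}
Up to a constant, the objective in (\ref{eq:T}) is $J(x)+D_H(Kx,y)$. The second term has gradient $-K^Ts$ at $x^+$, so Fact~\ref{fact:convex} gives $K^Ts\in\partial J(x^+)$. This is (\ref{eq:sub}). Inequality (\ref{eq:coco}) is part of Fact~\ref{fact:smooth}. Under (Z3), $J$ is coercive. Since $D_H\ge0$, the objective is then coercive too, and it attains its minimum.
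\end{proof}

Statements about Algorithms~\ref{alg:dca} and \ref{alg:acc} apply to every run in which the subproblems have solutions. By the lemma, (Z3) suffices for this.

\subsection{Convergence Properties}
Put $\omega_N\coloneqq\sum_{k=1}^N\frac1{2k-1}$.

\begin{theorem}\label{thm:dca}
Suppose that Assumption~\ref{ass} holds, and let $(x_k)$ be generated by Algorithm~\ref{alg:dca}.
\begin{enumerate}
\item $J(x_k)$ is nonincreasing, and for every $N\ge1$ and $x^*\in\dom J$,
\begin{equation}\label{eq:dcarate}
J(x_N)-J(x^*)\le\frac{\omega_N}{1+\omega_N}\cdot\frac{L\norm{K(x_0-x^*)}^2}{2N}.
\end{equation}
\item $J(x_k)\to\alpha$, and every limit point of $(x_k)$ is a minimizer. Under (Z3), $(x_k)$ and $(\nabla H(Kx_k))$ are bounded.
\item For no $N$ can the constant in (\ref{eq:dcarate}) be reduced. This remains true if $n=2$, $K=I$, (Z1)--(Z3) hold, $x^*$ is the unique minimizer, and the first $N$ subproblems have unique solutions.
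\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dca}.
\end{proof}

Parts 1) and 2) contain \cite[Thm.~2]{zy}. The coefficient of $LR^2/N$ equals $1/4$ for $N=1$ and $2/7$ for $N=2$, and it increases to $1/2$ at a logarithmic pace. So for $N\ge2$ the worst case lies strictly between that of the Euclidean proximal point method and the general Bregman bound.

The statement about limit points cannot be upgraded to convergence.

\begin{example}\label{ex:osc}
Let $t_k=3^{-k}$, and let $C\subset\R^3$ be the convex hull of the compact set
\[
\{(t_k,(-1)^k,t_k^2)\mid k\ge0\}\cup\{(0,\pm1,0)\}.
\]
Define $J(t,u)\coloneqq\inf\{r\mid(t,u,r)\in C\}$, $H(t,u)\coloneqq t^2/2$ and $K=I$. Then $J\in\Gamma_0(\R^2)$ has compact domain, so (Z1)--(Z3) hold by Remark~\ref{rem:rep}. By strict convexity of $t^2$, we have $J(t,u)\ge t^2$, and on the line $t=t_k$ equality holds exactly at $u=(-1)^k$. From a point with first coordinate $t_{k-1}$, the DCA minimizes
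\[
J(t,u)+\tfrac12(t-t_{k-1})^2\;\ge\;t^2+\tfrac12(t-t_{k-1})^2 .
\]
The right side is minimized only at $t=t_k$. Hence every step has a unique solution, and $x_0=(1,1)$ produces the divergent sequence $x_k=(3^{-k},(-1)^k)$.
\end{example}

\section{An Optimal Accelerated DC Algorithm}\label{sec:acc}
\subsection{Derivation of the Algorithm}
Accelerated proximal methods are usually analyzed through the strong convexity of their subproblems, which (\ref{eq:T}) lacks. Lemma~\ref{lem:step} offers a substitute. One further evaluation of $\nabla H$ after a DC step yields an exact subgradient $K^Ts$ of $J$, and (\ref{eq:coco}) says that the step is long enough in the direction $-s$. We therefore accumulate momentum from the vectors $s$, rather than from differences of iterates. This gives Algorithm~\ref{alg:acc}.

\begin{algorithm}
\textbf{Initialization:} $x_0\in\R^n$, $v_0=Kx_0$. For $k=1,2,\dots$:\\
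\textbf{Step 1:}\quad set $y_k=(1-\theta_k^{-1})Kx_{k-1}+\theta_k^{-1}v_{k-1}$ and compute $p_k=\nabla H(y_k)$.\\
\textbf{Step 2:}\quad choose $x_k\in\argmin_x\,F_1(x)-\ip{p_k}{Kx}$.\\
\textbf{Step 3:}\quad compute $s_k=p_k-\nabla H(Kx_k)$ and set $v_k=v_{k-1}-(2\theta_k/L)s_k$.
\caption{Accelerated DCA}\label{alg:acc}
\end{algorithm}

Compared with Algorithm~\ref{alg:dca}, the method needs the constant $L$ and a second evaluation of $\nabla H$ per iteration. Step 2 is the same convex program, so its solver can be reused.

\subsection{Convergence Properties}
\begin{theorem}\label{thm:acc}
Suppose that Assumption~\ref{ass} holds, and let $(x_k)$ be generated by Algorithm~\ref{alg:acc}. For every $N\ge1$ and $x^*\in\dom J$,
\begin{equation}\label{eq:accrate}
J(x_N)-J(x^*)\le\frac{L\norm{K(x_0-x^*)}^2}{4\theta_N^2}\le\frac{L\norm{K(x_0-x^*)}^2}{(N+1)^2}.
\end{equation}
In particular, $J(x_k)\to\alpha$, every limit point of $(x_k)$ is a minimizer, and $(x_k)$ is bounded under (Z3).
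\end{theorem}
\begin{proof}
See Appendix~\ref{app:acc}.
\end{proof}

The worst-case number of subproblems needed for accuracy $\varepsilon$ thus falls from order $LR^2/\varepsilon$ to at most $\lceil R\sqrt{L/\varepsilon}\,\rceil$.

\begin{remark}[Relation to \cite{ms}]
For $K=I$, inequality (\ref{eq:coco}) is equivalent to $\norm{\frac2Ls+x^+-y}\le\norm{x^+-y}$. This is the Monteiro--Svaiter error criterion with step size $2/L$ and relative tolerance exactly one. Algorithm~\ref{alg:acc} is then their scheme with the DC step as its inner oracle.
\end{remark}

\begin{remark}[Monotonicity]
After Step 3 one may replace $x_k$ by $x_{k-1}$ whenever $J(x_{k-1})<J(x_k)$. This only lowers the potential used in Appendix~\ref{app:acc}. So (\ref{eq:accrate}) persists, and the cost becomes nonincreasing as in Algorithm~\ref{alg:dca}.
\end{remark}

\subsection{Optimality}
Take $K=I$ and $x_0=0$. An \emph{$N$-call method} knows $L$, $R$ and the whole function $H$, and accesses $F_1$ through $N$ adaptive calls. In each call it chooses $u\in\R^n$ and $\mu\ge0$, and receives a minimizer $x$ of
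\[
F_1(x)+\tfrac\mu2\norm x^2-\ip ux
\]
together with $F_1(x)$. Finally it outputs any point $\hat x$. Its choices are arbitrary measurable functions of earlier answers and of a random seed. The class includes Algorithms~\ref{alg:dca} and \ref{alg:acc}, their proximal variants, and methods that evaluate proximity operators of $F_1$ with arbitrary step sizes.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $L,R>0$ and $\varepsilon\in(0,1)$, and let $n$ be sufficiently large in terms of $N$ and $\varepsilon$. For every $N$-call method there is an instance on $\R^n$ that satisfies (Z1)--(Z3), has $H=\frac L2\norm\cdot^2$ and a minimizer of norm at most $R$, and for which
\[
\mathbb E\,[J(\hat x)]-\alpha\ge(1-\varepsilon)\frac{LR^2}{4\theta_N^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Theorems~\ref{thm:acc} and \ref{thm:lower}, the dimension-free minimax error is exactly $LR^2/(4\theta_N^2)$. Algorithm~\ref{alg:acc} attains it for all $N$ simultaneously. A general smooth kernel makes the DCA worse than the Euclidean kernel does, but it makes no difference to the optimal method.

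\section{An Inexact Algorithm with Convergent Iterates}\label{sec:inexact}
\subsection{The Algorithm and Its Convergence Properties}
We now add a proximal term with an arbitrary weight $\mu>0$ and allow errors in all three steps. We assume that $K$ is injective, which loses no generality by Remark~\ref{rem:rep}. Step 2 of Algorithm~\ref{alg:inexact} is then strongly convex, so the algorithm is well defined without (Z3).

\begin{algorithm}
\textbf{Initialization:} $x_0\in\R^n$, $v_0=Kx_0$, $\mu>0$, $\ell=L+\mu$, tolerances $\epsilon_k\ge0$. For $k=1,2,\dots$:\\
\textbf{Step 1:}\quad set $y_k=(1-\theta_k^{-1})Kx_{k-1}+\theta_k^{-1}v_{k-1}$ and find $p_k$ with $\norm{p_k-\nabla H(y_k)}\le\mu\epsilon_k$.\\
\textbf{Step 2:}\quad find $x_k$ with $G_k(x_k)-\min G_k\le\mu\epsilon_k^2/2$, where
\[
G_k(x)\coloneqq F_1(x)-\ip{p_k}{Kx}+\tfrac\mu2\norm{Kx-y_k}^2 .
\]
\textbf{Step 3:}\quad find $p_k'$ with $\norm{p_k'-\nabla H(Kx_k)}\le\mu\epsilon_k$, and set
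\[
s_k=p_k-p_k'+\mu(y_k-Kx_k),\qquad v_k=v_{k-1}-(2\theta_k/\ell)s_k .
\]
\caption{Inexact accelerated DCA}\label{alg:inexact}
\end{algorithm}

\begin{theorem}\label{thm:inexact}
Suppose that Assumption~\ref{ass} holds, that $K$ is injective, and that $J$ has a minimizer $x^*$. Let $(x_k)$ be generated by Algorithm~\ref{alg:inexact}, and put $R=\norm{K(x_0-x^*)}$.
\begin{enumerate}
\item For every $N\ge1$,
\[
J(x_N)-\alpha\le\frac{L+\mu}{4\theta_N^2}\Big(R+8\sum_{k=1}^N\theta_k\epsilon_k\Big)^2 .
\]
\item If $\sum_kk\epsilon_k<\infty$, then $(x_k)$ converges to a minimizer of $J$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:inexact}.
\end{proof}

For instance, $\epsilon_k=\epsilon k^{-3}$ gives convergent iterates and the bound $(L+\mu)(R+14\epsilon)^2/(4\theta_N^2)$. As $\mu/L$ and $\epsilon/R$ tend to zero, this approaches the minimax value uniformly in $N$. No {\L}ojasiewicz property or error bound is assumed.

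\subsection{Implementation Details}
By (\ref{eq:graderr}), Steps 1 and 3 are satisfied by $\nabla\phi(w-Bz)$ as soon as
\[
Q_w(z)-\inf Q_w\le\mu^2\epsilon_k^2/(2L),
\]
where $w=y_k$ or $w=Kx_k$. If the second representation of Remark~\ref{rem:rep} is used, the same rule applies with its constant $L$, after composing with the original matrix $K$ and its transpose.

All three steps therefore ask for a prescribed objective gap in a convex program. If $\epsilon_k>0$, any inner method that generates a minimizing sequence reaches this gap in finitely many iterations. The gap can be certified by a duality gap when one is available, or by the following residual tests.

\begin{proposition}\label{prop:cert}
Let $Q$ be proper, lower semicontinuous and convex, and let $e\in\partial_\eta Q(z)$.
\begin{enumerate}
\item If $Q$ is $\kappa$-strongly convex, then $Q(z)-\min Q\le2\eta+2\norm e^2/\kappa$.
\item If $Q\ge a\norm\cdot-b$ with $a>0$, then $Q(z)-\min Q\le\eta+\norm e\big(\norm z+(Q(z)+b)/a\big)$.
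\end{enumerate}
In both cases the bound tends to zero along any bounded sequence of points $z$ with $(e,\eta)\to0$.
\end{proposition}
\begin{proof}
In both cases a minimizer $z^*$ exists, and $g\coloneqq Q(z)-Q(z^*)\le\eta+\norm e\norm{z-z^*}$. In case 1), $\norm{z-z^*}\le\sqrt{2g/\kappa}$, so $g\le\eta+g/2+\norm e^2/\kappa$. In case 2), use $a\norm{z^*}-b\le Q(z^*)\le Q(z)$. The first inequality also shows that $Q(z)$ stays bounded along the sequences in the last assertion, which then follows.
\end{proof}

Part 1) always applies to $G_k$, with $\kappa=\mu\lambda_{\min}(K^TK)$. Part 2) applies to $Q_w$ whenever $F_2$ is coercive and $\phi$ is bounded below. This covers the $\ell_1$, group and capped-$\ell_1$ constructions of \cite{zy}, with explicit $a$ and $b$. Forward--backward iterations, for example, supply such residuals with $\eta=0$. For noncoercive $F_2$, Theorem~\ref{thm:inexact} still holds, but the gap must be certified by other means.

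\section{Application to Sparse Recovery}\label{sec:app}
Consider the model used in the experiments of \cite[Sec.~VI-A]{zy}:
\begin{equation}\label{eq:sparse}
J(x)=\tfrac12\norm{b-Ax}^2+\lambda\norm x_1-h(x),\qquad
h(x)=\lambda\inf_z\Big\{\norm z_1+\Theta\big(\sqrt{\rho/\lambda}\,A(x-z)\big)\Big\}.
\end{equation}
Here $\lambda>0$, $\rho\in(0,1]$, and $\Theta(w)$ is either $\frac12\norm w^2$ or $\sum_i\big(|w_i|-\log(1+|w_i|)\big)$. Both choices are convex and $1$-smooth, and $J$ is convex by \cite[Cor.~1]{zy}.

In (\ref{eq:H}), take $B=K=A$ and $\phi=\lambda\Theta(\sqrt{\rho/\lambda}\,\cdot)$, so that $L=\rho$. Step 2 of Algorithm~\ref{alg:acc} becomes a LASSO problem with data $b+p_k$, which always has a solution.

\begin{corollary}
Started from $x_0=0$, Algorithm~\ref{alg:acc} applied to (\ref{eq:sparse}) satisfies
\[
J(x_N)-\inf J\le\frac{\rho\norm b^2}{(N+1)^2}=\frac{2\rho}{(N+1)^2}\,J(0).
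\]
\end{corollary}
\begin{proof}
Given $x$, let $x^*$ minimize $J$ on the segment $[0,x]$. The derivative of $t\mapsto J(tx^*)$ at $t=1$ is nonpositive, that is,
\[
\ip{Ax^*-b}{Ax^*}+\lambda\norm{x^*}_1-\ip{\nabla h(x^*)}{x^*}\le0 .
\]
Translating $z$ in (\ref{eq:sparse}) gives $h(x^*+d)\le h(x^*)+\lambda\norm d_1$ for all $d$. Hence $\ip{\nabla h(x^*)}{x^*}\le\lambda\norm{x^*}_1$, and so $\norm{Ax^*}\le\norm b$. Now apply (\ref{eq:accrate}), use $J(x^*)\le J(x)$, and take the infimum over $x$.
\end{proof}

The number of outer iterations needed for a given accuracy relative to $J(0)$ is thus bounded independently of $A$, $b$, $\lambda$ and the dimension.

\section{Conclusion}\label{sec:concl}
We have determined the exact worst case of the DCA on NRC models. We have also shown that the same subproblems support the rate $LR^2/(4\theta_N^2)$, which no method based on them can improve in general. A small proximal term retains this rate under inexact computation and makes the whole sequence converge. These results count convex subproblems. The total work of the inner loops depends on the structure of $F_1$ and $F_2$ and has not been analyzed here.

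\appendices

\section{Known Facts}\label{app:facts}
\begin{fact}[{\cite[Thm.~2.1.5]{nesterov}}]\label{fact:smooth}
A differentiable convex function $H:\R^m\to\R$ is $L$-smooth if and only if $D_H(a,b)\le\frac L2\norm{a-b}^2$ for all $a,b$. In that case,
\[
D_H(a,b)\ge\tfrac1{2L}\norm{\nabla H(a)-\nabla H(b)}^2,\qquad
\ip{\nabla H(a)-\nabla H(b)}{a-b}\ge\tfrac1L\norm{\nabla H(a)-\nabla H(b)}^2 .
\]
\end{fact}

\begin{fact}[\cite{bc}]\label{fact:convex}
Let $f\in\Gamma_0(\R^n)$.
\begin{enumerate}
\item If $g:\R^n\to\R$ is convex and differentiable, then $x$ minimizes $f+g$ if and only if $-\nabla g(x)\in\partial f(x)$.
\item If $\argmin f$ is nonempty and bounded, then $f$ is coercive.
\item If $f$ is the maximum of finitely many real-valued convex functions, then $\partial f(x)$ is the convex hull of the subdifferentials at $x$ of the active ones.
\end{enumerate}
\end{fact}

\section{Proof of Theorem~\ref{thm:dca}}\label{app:dca}
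\begin{proof}
1) Put $w_k=Kx_k$, $w^*=Kx^*$, $R=\norm{w_0-w^*}$ and $\delta_k=J(x_k)-J(x^*)$. Let
\[
s_k=\nabla H(w_{k-1})-\nabla H(w_k),\qquad \sigma=\sum_{k=1}^Ns_k=\nabla H(w_0)-\nabla H(w_N).
\]
Lemma~\ref{lem:step} gives
\[
\delta_k\le\ip{s_k}{w_k-w^*},\qquad \delta_{k-1}\ge\delta_k+\norm{s_k}^2/L .
\]
The second inequality proves monotonicity. Together the two imply
\begin{equation}\label{eq:b1}
N\delta_N+\frac1L\sum_{k=1}^N(k-1)\norm{s_k}^2\le\sum_{k=1}^N\delta_k\le R\norm\sigma+\sum_{k=1}^N\ip{s_k}{w_k-w_0}.
\end{equation}
We apply the three-point identity with the \emph{initial point} as its reference:
\[
\ip{s_k}{w_k-w_0}=D_H(w_0,w_{k-1})-D_H(w_0,w_k)-D_H(w_k,w_{k-1}).
\]
Summing and using Fact~\ref{fact:smooth}, we obtain
\[
\sum_{k=1}^N\ip{s_k}{w_k-w_0}\le-\frac{\norm\sigma^2}{2L}-\frac1{2L}\sum_{k=1}^N\norm{s_k}^2 .
\]
The Cauchy--Schwarz inequality gives $\norm\sigma^2\le\omega_N\sum_{k=1}^N(2k-1)\norm{s_k}^2$. Therefore (\ref{eq:b1}) yields
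\[
N\delta_N\le R\norm\sigma-\frac{\norm\sigma^2}{2L}-\frac1{2L}\sum_{k=1}^N(2k-1)\norm{s_k}^2
\le R\norm\sigma-\Big(1+\frac1{\omega_N}\Big)\frac{\norm\sigma^2}{2L}
\le\frac{\omega_N}{1+\omega_N}\cdot\frac{LR^2}2 .
\]

2) Since $x^*\in\dom J$ is arbitrary, $J(x_k)\to\alpha$. Limit points are minimizers by lower semicontinuity. Under (Z3), boundedness follows from coercivity of $J$ and continuity of $\nabla H$.

3) By scaling, we may take $L=1$. Put
\[
a_k=\frac1{2k-1},\qquad \xi_k=1+\sum_{j=k+1}^Na_j,
\]
so that $\xi_0=1+\omega_N$ and $\xi_N=1$. For $\gamma\in[0,a_N)$, define $b_1,\dots,b_N$ by
\[
b_{k+1}-b_k=(a_k-a_{k+1})(\xi_k-\gamma)\quad(1\le k<N),\qquad\sum_{k=1}^Nb_k=-\gamma,
\]
and put $d_k=a_k\xi_k+b_k$.

For $\gamma=0$ we have $d_{k-1}-d_k=a_k^2$ for $2\le k\le N$. Also $\sum_kd_k=\sum_ka_k\xi_k=\frac12(\xi_0^2-1-\sum_ka_k^2)$. Hence
\begin{equation}\label{eq:b2}
Nd_N=\frac{\xi_0^2-1}2-\frac12\sum_{k=1}^N(2k-1)a_k^2=\frac{\omega_N(1+\omega_N)}2=\frac{\omega_N}{1+\omega_N}\cdot\frac{\xi_0^2}2\qquad(\gamma=0).
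\end{equation}

The number $d_N$ depends continuously on $\gamma$. Fix a small $\gamma>0$ with $d_N>0$. The lines $\xi\mapsto a_j\xi+b_j$ have decreasing positive slopes, and lines $j$ and $j+1$ cross at $\xi_j-\gamma\in(\xi_{j+1},\xi_j)$. So at $\xi=\xi_k$ the $k$th line is strictly the highest, and its value satisfies $d_k\ge d_N>0$. Moreover, the $b_k$ are increasing and have negative sum, so $\beta_k\coloneqq b_1+\dots+b_k<0$ for $1\le k\le N$. Put $\beta_0=0$.

For $M,\nu>0$, define on $\R^2$
\[
H(t,u)=\tfrac12t^2+\tfrac12\max\{u-M,0\}^2,\qquad
J(t,u)=\max\Big\{\nu\norm{(t,u)},\ \max_{1\le j\le N}\big(a_jt+b_ju/M\big)\Big\}.
\]
Then $H$ is convex and $1$-smooth, and $J$ is convex with unique minimizer $0$ and $J(0)=0$. By Remark~\ref{rem:rep}, (Z1)--(Z3) hold. Let
\[
x_0=(\xi_0,0),\qquad x_k=(\xi_k,\,M-\beta_k/M)\quad(1\le k\le N).
\]
Then $\nabla H(x_k)=(\xi_k,-\beta_k/M)$ for $0\le k\le N$. For $k\ge1$, the $j$th linear piece of $J$ takes the value $a_j\xi_k+b_j-b_j\beta_k/M^2$ at $x_k$. Choose $M$ large and then $\nu$ small. Then only the $k$th piece is active at $x_k$, and
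\[
\nabla J(x_k)=(a_k,b_k/M)=\nabla H(x_{k-1})-\nabla H(x_k).
\]
Thus $x_k$ minimizes the convex function $J+D_H(\cdot,x_{k-1})$. It is the only minimizer, because $H$ is strictly convex near $x_k$. So $x_1,\dots,x_N$ are the iterates of Algorithm~\ref{alg:dca}.

Finally, $\norm{x_0}=\xi_0$ and $J(x_N)=d_N-b_N\beta_N/M^2$. Letting $M\to\infty$ and then $\gamma\downarrow0$, we see from (\ref{eq:b2}) that $J(x_N)$ approaches the right side of (\ref{eq:dcarate}).
\end{proof}

\section{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
Fix $x^*\in\dom J$, and define
\begin{equation}\label{eq:energy}
E_k(x,v)\coloneqq\frac{4\theta_k^2}L\big(J(x)-J(x^*)\big)+\norm{v-Kx^*}^2,
\end{equation}
where the first term is omitted for $k=0$.

\begin{lemma}\label{lem:energy}
Suppose that Assumption~\ref{ass} holds. Let $k\ge1$, $v\in\R^m$ and $x\in\R^n$, with $x\in\dom J$ if $k\ge2$. Put $y=(1-\theta_k^{-1})Kx+\theta_k^{-1}v$, take $x^+\in T(y)$, and set
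\[
s=\nabla H(y)-\nabla H(Kx^+),\qquad v^+=v-(2\theta_k/L)s,\qquad c=y-Kx^+-s/L .
\]
Then $\ip sc\ge0$ and
\[
E_k(x^+,v^+)+\frac{4\theta_k^2}L\ip sc\le E_{k-1}(x,v).
\]
\end{lemma}
\begin{proof}
The first claim is (\ref{eq:coco}). Write $\theta=\theta_k$. Add (\ref{eq:sub}) at $x$ with weight $\theta^2-\theta=\theta_{k-1}^2$ to (\ref{eq:sub}) at $x^*$ with weight $\theta$. For $k=1$ the former is omitted. Since $\theta^2y=(\theta^2-\theta)Kx+\theta v$, this gives
\begin{align*}
\theta^2\big(J(x^+)-J(x^*)\big)-\theta_{k-1}^2\big(J(x)-J(x^*)\big)
&\le\theta^2\ip s{Kx^+-y}+\theta\ip s{v-Kx^*}\\
&=-\theta^2\ip sc-\frac{\theta^2}L\norm s^2+\theta\ip s{v-Kx^*}.
\end{align*}
Multiply by $4/L$ and add the identity
\[
\norm{v^+-Kx^*}^2-\norm{v-Kx^*}^2=-\frac{4\theta}L\ip s{v-Kx^*}+\frac{4\theta^2}{L^2}\norm s^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Lemma~\ref{lem:energy} gives $E_N(x_N,v_N)\le E_0(x_0,v_0)=\norm{K(x_0-x^*)}^2$. Together with $\theta_N\ge(N+1)/2$, this proves (\ref{eq:accrate}). The remaining claims follow as in part 2) of Appendix~\ref{app:dca}.
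\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Replacing $J$ by $LR^2J(\cdot/R)$ shows that it suffices to treat $L=R=1$. Put $\eta=\varepsilon/2$.

\emph{1) Coefficients.} Define positive numbers $a_k,b_k,d_k$ for $1\le k\le N$ by
\[
b_k=2\theta_ka_k,\qquad d_k=(2\theta_k-1)a_k^2=a_k(b_k-a_k),\qquad 2\theta_{k+1}a_{k+1}^2=d_k\quad(k<N).
\]
They are determined by $a_1>0$. The sequence $d_k$ is decreasing. We have $b_1^2=4\theta_1^2d_1$, and for $k\ge2$,
\[
4\theta_k^2d_k-4\theta_{k-1}^2d_{k-1}=4a_k^2\big[\theta_k^2(2\theta_k-1)-2\theta_k(\theta_k^2-\theta_k)\big]=b_k^2 .
\]
Hence $\sum_{k\le N}b_k^2=4\theta_N^2d_N$. Choose $a_1$ so that this sum is $1-\eta$, and put $b_{N+1}=\sqrt\eta$ and $a_{N+1}=d_N/\sqrt\eta$. Then
\[
d_N=\frac{1-\eta}{4\theta_N^2},\qquad\sum_{k=1}^{N+1}b_k^2=1,\qquad a_{k+1}b_{k+1}=d_k\quad(1\le k\le N).
\]

\emph{2) Instances.} Let $a=\max_{k\le N+1}a_k$. For a small $\tau>0$, put $\gamma=a\tau(4+a)$. Given orthonormal vectors $e_1,\dots,e_{N+1}\in\R^n$, define
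\[
f_k(x)=a_k(b_k-\ip{e_k}x)-k\gamma,\qquad
J_k(x)=\max\{0,\ 3a(\norm x-1),\ f_1(x),\dots,f_k(x)\}.
\]
Let $J=J_{N+1}$ and $F_1=J+\frac12\norm\cdot^2$. The function $J$ is convex, nonnegative and coercive, and it vanishes at the unit vector $\sum_kb_ke_k$. So $\alpha=0$, and (Z1)--(Z3) hold by Remark~\ref{rem:rep}. We also note that
\begin{equation}\label{eq:far}
\norm x\ge2\quad\Longrightarrow\quad f_j(x)\le a(1+\norm x)\le3a(\norm x-1)\quad\text{for all }j .
\end{equation}

\emph{3) A simulated run.} Draw the orthonormal frame uniformly at random, independently of the seed of the method. Answer the $k$th call $(u_k,\mu_k)$ as if the cost were $J_k$. Denote the returned point by $x_k$ and the output by $\hat x$. Given the seed, $u_k$ is determined by $e_1,\dots,e_{k-1}$, the point $x_k$ by $e_1,\dots,e_k$, and $\hat x$ by $e_1,\dots,e_N$.

Conditionally on the seed and $e_1,\dots,e_{j-1}$, the vector $e_j$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. If $w$ is determined by these data, Chebyshev's inequality gives
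\[
\mathbb P\big(|\ip{e_j}w|>\tau\norm w\big)\le\frac1{\tau^2(n-N)} .
\]
Let $\mathcal G$ be the event that
\[
|\ip{e_k}{u_k}|\le\tau\norm{u_k},\qquad|\ip{e_j}{x_k}|\le\tau\norm{x_k}\quad(1\le k<j\le N+1),\qquad|\ip{e_{N+1}}{\hat x}|\le\tau\norm{\hat x}.
\]
There are at most $(N+1)^2$ conditions, so $\mathbb P(\mathcal G)\ge1-\tau$ whenever $n\ge N+(N+1)^2\tau^{-3}$.

\emph{4) On $\mathcal G$, the simulated run is the true run.} We claim that $J(x_k)=J_k(x_k)$ for every $k\le N$. If $\norm{x_k}\ge2$, this follows from (\ref{eq:far}).

Suppose that $\norm{x_k}<2$. Optimality gives $u_k-(1+\mu_k)x_k\in\partial J_k(x_k)$. The norm term of $J_k$ can be active only if $\norm{x_k}\ge1$, and its gradient is then a positive multiple of $x_k$. By Fact~\ref{fact:convex},
\[
\kappa x_k=u_k+\sum_{i\le k}\lambda_ia_ie_i\qquad\text{with }\kappa\ge1,\quad\lambda_i\ge0,\quad\sum_{i\le k}\lambda_i\le1 .
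\]
Hence $\norm{u_k}/\kappa\le2+a$, and so $\ip{e_k}{x_k}\le a_k+\tau(2+a)$. For $j>k$ it follows that
\[
f_j(x_k)\le d_k+2a\tau-(k+1)\gamma=d_k-a\tau(2+a)-k\gamma\le f_k(x_k).
\]
This proves the claim. Since $J\ge J_k$ everywhere, $x_k$ is also the unique solution of the $k$th subproblem for $J$, and the returned values agree. By induction on $k$, the two runs coincide.

\emph{5) The output.} On $\mathcal G$, if $\norm{\hat x}<2$, then
\[
J(\hat x)\ge f_{N+1}(\hat x)\ge d_N-2a\tau-(N+1)\gamma .
\]
If $\norm{\hat x}\ge2$, then $J(\hat x)\ge3a\ge d_N$. Outside $\mathcal G$, the cost of the true output is nonnegative. For small enough $\tau$, depending only on $N$ and $\varepsilon$, the expected cost over the frame and the seed is therefore at least
\[
(1-\tau)\big(d_N-2a\tau-(N+1)\gamma\big)>\frac{1-\varepsilon}{4\theta_N^2}.
\]
By Tonelli's theorem, some fixed frame gives the asserted bound for the expectation over the seed.
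\end{proof}

\section{Proof of Theorem~\ref{thm:inexact}}\label{app:inexact}
\begin{proof}
We compare the algorithm with a sequence of exact steps whose momentum variable is perturbed between steps.

\emph{1) Exact companion steps.} The function $H_\mu\coloneqq H+\frac\mu2\norm\cdot^2$ is $\ell$-smooth and $\mu$-strongly convex. The pair $(F_1+\frac\mu2\norm{K\cdot}^2,H_\mu)$ satisfies Assumption~\ref{ass} with the same $J$ and with $\ell$ in place of $L$. Below, Lemma~\ref{lem:energy} and the energy (\ref{eq:energy}) refer to this pair.

The map $\nabla H_\mu$ is a bijection with a $1/\mu$-Lipschitz inverse. Define $\bar y_k$ by $\nabla H_\mu(\bar y_k)=p_k+\mu y_k$. Then, up to a constant,
\begin{equation}\label{eq:G}
G_k(x)=J(x)+H_\mu(Kx)-\ip{\nabla H_\mu(\bar y_k)}{Kx}.
\end{equation}
So the unique minimizer $\bar x_k$ of $G_k$ is the exact DC step from $\bar y_k$. Put $\bar s_k=\nabla H_\mu(\bar y_k)-\nabla H_\mu(K\bar x_k)$. The tolerances in Algorithm~\ref{alg:inexact} imply
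\begin{equation}\label{eq:errs}
\norm{\bar y_k-y_k}\le\epsilon_k,\qquad\norm{K(x_k-\bar x_k)}\le\epsilon_k,\qquad\norm{s_k-\bar s_k}\le2\ell\epsilon_k .
\end{equation}
The second bound uses $G_k(x)-G_k(\bar x_k)\ge\frac\mu2\norm{K(x-\bar x_k)}^2$. The third uses
\[
s_k-\bar s_k=\big(\nabla H(Kx_k)-p_k'\big)+\big(\nabla H_\mu(K\bar x_k)-\nabla H_\mu(Kx_k)\big).
\]
By (\ref{eq:G}) and convexity of $H_\mu$, we also have
\[
G_k(x_k)-G_k(\bar x_k)\ge J(x_k)-J(\bar x_k)-\ip{\bar s_k}{K(x_k-\bar x_k)},
\]
and hence
\begin{equation}\label{eq:valerr}
J(x_k)\le J(\bar x_k)+\epsilon_k\norm{\bar s_k}+\mu\epsilon_k^2/2 .
\end{equation}

\emph{2) The rate.} Put $\bar x_0=x_0$, $\eta_0=0$ and $\eta_k=\theta_k\epsilon_k$. Define $v_k^-$, $v_k^+$ and $c_k$ by
\[
\bar y_k=(1-\theta_k^{-1})K\bar x_{k-1}+\theta_k^{-1}v_k^-,\qquad
v_k^+=v_k^--(2\theta_k/\ell)\bar s_k,\qquad
c_k=\bar y_k-K\bar x_k-\bar s_k/\ell .
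\]
Then
\begin{align*}
v_k^--v_{k-1}&=\theta_k(\bar y_k-y_k)+(\theta_k-1)K(x_{k-1}-\bar x_{k-1}),\\
v_k-v_k^+&=(v_{k-1}-v_k^-)-(2\theta_k/\ell)(s_k-\bar s_k).
\end{align*}
Using $\theta_k-1\le\theta_{k-1}$ and (\ref{eq:errs}), we get $\norm{v_k^--v_{k-1}}\le\eta_k+\eta_{k-1}$ and $\norm{v_k-v_k^+}\le5\eta_k+\eta_{k-1}$. Therefore
\[
\norm{v_{k+1}^--v_k^+}\le\zeta_k\coloneqq\eta_{k+1}+6\eta_k+\eta_{k-1}.
\]

Since $x^*$ is a minimizer, $E_k\ge0$ and $v\mapsto\sqrt{E_k(\bar x_k,v)}$ is $1$-Lipschitz. Put
\[
r_k^-=\sqrt{E_{k-1}(\bar x_{k-1},v_k^-)},\qquad r_k^+=\sqrt{E_k(\bar x_k,v_k^+)} .
\]
Lemma~\ref{lem:energy} and the Lipschitz property give $\ip{\bar s_k}{c_k}\ge0$ and
\begin{equation}\label{eq:rec}
(r_k^+)^2+\frac{4\theta_k^2}\ell\ip{\bar s_k}{c_k}\le(r_k^-)^2,\qquad r_{k+1}^-\le r_k^++\zeta_k,\qquad r_1^-\le R+\eta_1 .
\end{equation}
Consequently $r_k^+\le r_k^-\le R+8\sum_{j<k}\eta_j+\eta_k$.

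Both $v_k^-$ and $v_k^+$ lie within $r_k^-$ of $Kx^*$, so $\norm{\bar s_k}\le\ell r_k^-/\theta_k$. By (\ref{eq:valerr}),
\[
\frac{4\theta_k^2}\ell\big(J(x_k)-\alpha\big)\le(r_k^-)^2+4\eta_kr_k^-+2\eta_k^2\le(r_k^-+2\eta_k)^2\le\Big(R+8\sum_{j\le k}\eta_j\Big)^2 .
\]
This proves the first assertion.

\emph{3) Summability of $c_k$.} From now on, assume that $\sum_kk\epsilon_k<\infty$, so that $\sum_k\zeta_k<\infty$. By (\ref{eq:rec}), $r_{k+1}^-\le r_k^-+\zeta_k$, and hence $r_k^-$ converges. Since $r_{k+1}^--\zeta_k\le r_k^+\le r_k^-$, the sequence $r_k^+$ converges as well. This holds for every choice of the minimizer $x^*$.

Let $M$ bound both sequences. Then $(r_{k+1}^-)^2-(r_k^+)^2\le2M\zeta_k$, and summing (\ref{eq:rec}) gives
\[
\sum_k\theta_k^2\ip{\bar s_k}{c_k}<\infty .
\]

Put $d_k=\bar y_k-K\bar x_k$, so that $\bar s_k-\mu d_k=\nabla H(\bar y_k)-\nabla H(K\bar x_k)$. Fact~\ref{fact:smooth}, applied to $H$, gives
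\[
0\le\ip{\bar s_k-\mu d_k}{Ld_k-(\bar s_k-\mu d_k)}=\ell\ip{\bar s_k-\mu d_k}{c_k}=L\ip{\bar s_k}{c_k}-\mu\ell\norm{c_k}^2 .
\]
Thus $\sum_k\theta_k^2\norm{c_k}^2<\infty$. Since $\sum_k\theta_k^{-2}<\infty$, the Cauchy--Schwarz inequality yields $\sum_k\norm{c_k}<\infty$.

\emph{4) Convergence.} Put $m_k=(v_k^-+v_k^+)/2$, which is a bounded sequence. The definitions in part 2) give
\begin{equation}\label{eq:avg}
K\bar x_k=(1-\theta_k^{-1})K\bar x_{k-1}+\theta_k^{-1}m_k-c_k .
\end{equation}
Hence $\norm{K\bar x_k}\le\max\{\norm{K\bar x_{k-1}},\sup_j\norm{m_j}\}+\norm{c_k}$. As $K$ is injective, $(\bar x_k)$ is bounded. Its limit points are minimizers, because the boundedness of $r_k^+$ implies $J(\bar x_k)\to\alpha$.

We finish as in \cite{jr,bfn}. Let $x'$ and $x''$ be limit points, and put $d=K(x'-x'')$. The values of $(r_k^\pm)^2$ for $x^*=x'$ and for $x^*=x''$ differ by $-2\ip{v_k^\pm}d$ plus a constant. By part 3), $\ip{m_k}d$ therefore converges, say to $b$.

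Given $\tau>0$, choose $k_0$ such that $|\ip{m_k}d-b|\le\tau$ for $k>k_0$ and $\norm d\sum_{k>k_0}\norm{c_k}\le\tau$. By (\ref{eq:avg}), the numbers $g_k=\max\{|\ip{K\bar x_k}d-b|-\tau,0\}$ satisfy
\[
g_k\le(1-\theta_k^{-1})g_{k-1}+\norm d\norm{c_k}\qquad(k>k_0).
\]
Since $\sum_k\theta_k^{-1}=\infty$, we obtain $\limsup_kg_k\le\tau$. As $\tau$ was arbitrary, $\ip{K\bar x_k}d\to b$. Hence $\ip{Kx'}d=\ip{Kx''}d$, which gives $d=0$ and $x'=x''$.

So $(\bar x_k)$ converges to a minimizer. By (\ref{eq:errs}), $(x_k)$ has the same limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{selesnick} I.~Selesnick, ``Sparse regularization via convex analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{abe} J.~Abe, M.~Yamagishi, and I.~Yamada, ``Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition,'' \emph{Inverse Problems}, vol.~36, 2020.
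\bibitem{ssr} A.~H. Al-Shabili, Y.~Feng, and I.~Selesnick, ``Sharpening sparse regularizers via smoothing,'' \emph{IEEE Open J. Signal Process.}, vol.~2, 2021.
\bibitem{zy} Y.~Zhang and I.~Yamada, ``A unified framework for solving a general class of nonconvexly regularized convex models,'' arXiv:2306.14663, 2023.
\bibitem{pham} T.~Pham Dinh and H.~A. Le Thi, ``Convex analysis approach to d.c. programming: Theory, algorithms and applications,'' \emph{Acta Math. Vietnam.}, vol.~22, 1997.
\bibitem{bt12} A.~Beck and M.~Teboulle, ``Smoothing and first order methods: A unified framework,'' \emph{SIAM J. Optim.}, vol.~22, 2012.
\bibitem{ct} G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, 1993.
\bibitem{ffs} O.~Faust, H.~Fawzi, and J.~Saunderson, ``A Bregman divergence view on the difference-of-convex algorithm,'' in \emph{Proc. AISTATS}, PMLR vol.~206, 2023, pp.~3427--3439.
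\bibitem{yoon} T.~Yoon, J.~J. Suh, E.~D.~H. Nguyen, B.~Ying, and S.~Ma, ``Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization,'' arXiv:2606.26077, 2026.
\bibitem{thg} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Exact worst-case performance of first-order methods for composite convex optimization,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{adz} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani, ``On the rate of convergence of the difference-of-convex algorithm (DCA),'' arXiv:2109.13566, 2021.
\bibitem{dragomir} R.-A. Dragomir, A.~Taylor, A.~d'Aspremont, and J.~Bolte, ``Optimal complexity and certification of Bregman first-order methods,'' arXiv:1911.08510, 2019.
\bibitem{afv} F.~J. Arag\'on Artacho, R.~M.~T. Fleming, and P.~T. Vuong, ``Accelerating the DC algorithm for smooth functions,'' \emph{Math. Program.}, vol.~169, 2018.
\bibitem{wcp} B.~Wen, X.~Chen, and T.~K. Pong, ``A proximal difference-of-convex algorithm with extrapolation,'' \emph{Comput. Optim. Appl.}, vol.~69, 2018.
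\bibitem{mairal} J.~Mairal, ``Optimization with first-order surrogate functions,'' in \emph{Proc. ICML}, 2013.
\bibitem{fista} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\bibitem{guler} O.~G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, vol.~2, 1992.
\bibitem{ms} R.~D.~C. Monteiro and B.~F. Svaiter, ``An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,'' \emph{SIAM J. Optim.}, vol.~23, 2013.
\bibitem{jdr} U.~Jang, S.~Das Gupta, and E.~K. Ryu, ``Computer-assisted design of accelerated composite optimization methods: OptISTA,'' arXiv:2305.15704, 2023.
\bibitem{ws} B.~Woodworth and N.~Srebro, ``Lower bound for randomized first order convex optimization,'' arXiv:1709.03594, 2017.
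\bibitem{zy2} Y.~Zhang and I.~Yamada, ``An inexact proximal linearized DC algorithm with provably terminating inner loop,'' arXiv:2305.06520, 2023.
\bibitem{yht} L.~Yang, J.~Hu, and K.-C. Toh, ``An inexact Bregman proximal difference-of-convex algorithm with two types of relative stopping criteria,'' arXiv:2406.04646, 2024.
\bibitem{jr} U.~Jang and E.~K. Ryu, ``Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof,'' arXiv:2510.23513, 2025.
\bibitem{bfn} R.~I. Bo\c t, J.~Fadili, and D.-K. Nguyen, ``The iterates of Nesterov's accelerated algorithm converge in the critical regimes,'' arXiv:2510.22715, 2025.
\bibitem{salzo} S.~Salzo, ``The iterates of FISTA converge even under inexact computations and stochastic gradients,'' arXiv:2511.12665, 2025.
\bibitem{yata} W.~Yata, K.~Kume, and I.~Yamada, ``Linearly involved generalized Moreau enhanced model with non-quadratic smooth convex data fidelity functions,'' arXiv:2509.03258, 2025.
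\bibitem{heng} Q.~Heng, X.~Liu, and E.~C. Chi, ``Anderson accelerated operator splitting methods for convex-nonconvex regularized problems,'' arXiv:2502.14269, 2025.
\bibitem{nesterov} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd~ed. Springer, 2018.
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.
\end{thebibliography}

\end{document}
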